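# On the Rigidity of Differential Nash Equilibria in Continuous Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nash equilibrium depends only on how players rank their own strategies, whereas a differential Nash equilibrium is defined through derivatives of costs. We ask how much differential information survives when each player's strategies are relabeled by a homeomorphism. Under a rank condition, a relabeling between smooth games that preserves rankings is automatically a diffeomorphism, and the rankings determine the derivative $d\omega$ of the differential game form up to one positive weight per player. For relabelings that preserve only best responses, we characterize exactly the values of $d\omega$ that force a diffeomorphism. We then find all non-degenerate equilibria whose best responses are unchanged, up to relabeling, by small perturbations of the costs. Such equilibria are generic with two players and do not exist with three or more. In the latter case a generic equilibrium has no polynomial normal form, so there is no Morse lemma for games.

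## I. Introduction

Models of competing agents are often fitted to observed behavior. Costs are rarely observed: one sees which strategies an agent prefers, or only which one it selects. The strategies themselves may be measured through an unknown nonlinear sensor. It therefore matters which features of a smooth model are determined by behavior, and which depend on the labels given to strategies.

Ratliff, Burden and Sastry [1] characterized local Nash equilibria on manifolds using the differential game form $\omega$. Drawing on Morse theory, they called an equilibrium non-degenerate when $d\omega$ is invertible, and showed that such equilibria persist under perturbation. Related work established genericity [2], [3] and connected $d\omega$ to learning dynamics [4], [5]. These results take the smooth structure of the strategy spaces as given. Work on best-response equivalence [6] and on ordinal properties of smooth games [7], [8] likewise compares costs on fixed strategy spaces.

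For a single decision maker, the Morse lemma makes all non-degenerate minima of a given dimension alike. A minimum therefore persists under perturbation and also keeps its shape. We ask the corresponding question for games: *when are two differential Nash equilibria alike after each player relabels its own strategies?* We allow arbitrary homeomorphisms, as in the theory of structural stability for dynamical systems.

The answer is that interaction makes games rigid. Rankings determine the smooth structure of every player whose best response has full rank (Theorem 1). Best responses alone determine all the smooth structures under an exact condition on $d\omega$ (Theorem 2). This condition never holds with two players. It is generic with three or more, unless one player controls more than half of the coordinates. In all dimensions, we classify the equilibria that keep their shape under perturbation (Theorem 3) and decide whether generic equilibria have polynomial normal forms (Theorem 4).

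The closest earlier results come from web geometry, which Debreu brought into utility theory [9]. Topological equivalences of smooth three-webs are smooth (see Dufour and Jean [10]), as are continuous homomorphisms of smooth loops (Bödi and Kramer [11]). This corresponds to players of equal dimension, with invertible cross-derivatives in both games. Our regularity lemma allows arbitrary dimensions and singular cross-derivatives, and places no rank condition on the second game. Its proof borrows the averaging and bootstrapping methods of the regularity theory of functional equations, as developed by Járai [12].

Section II defines the equivalences. Section III characterizes rigidity, Section IV treats structural stability, and Section V treats normal forms. An example accompanies the results, and Section VI discusses them. The regularity lemma is proved in the Appendix.

## II. Game Formulation

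There are $n\ge2$ players. Player $i$ chooses a point of a manifold $M_i$ of finite dimension $m_i\ge1$ and minimizes a cost $f_i$ defined on $M_1\times\dots\times M_n$. We put $m=\sum_i m_i$ and number the players so that $m_1$ is smallest. Costs are smooth, meaning $C^\infty$, unless stated otherwise.

Following [1], let $\omega=(D_1f_1,\dots,D_nf_n)$. A point $u$ is a *differential Nash equilibrium* if $\omega(u)=0$ and each $H_i=D^2_{ii}f_i(u)$ is positive definite. It is *non-degenerate* if the Jacobian $d\omega(u)$ is invertible. Below, "equilibrium" means differential Nash equilibrium. We use product charts that place each equilibrium at the origin of $E=\prod_iE_i$, where $E_i=\mathbb R^{m_i}$. Maps and identities are understood as germs.

By the Implicit Function Theorem, $D_if_i=0$ has a unique local solution $u_i=b_i(u_{-i})$, the *local best response*. The *interaction matrix* $B$ has blocks $B_{ij}=D_jb_i(0)$ for $j\ne i$ and $B_{ii}=0$. With $H=\operatorname{diag}(H_i)$,
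$$d\omega(0)=H(I-B).\tag{1}$$
Any smooth maps $b_i$ vanishing at $0$ arise in this way, from the costs $\frac12|u_i-b_i(u_{-i})|^2$. The *quadratic model* of a game replaces each cost by its second-order Taylor polynomial. Its best responses are $\sum_jB_{ij}u_j$.

**Definition 1.** Let $f$ and $\tilde f$ be games with equilibria at the origin. A *relabeling* is a product $h=h_1\times\dots\times h_n$ of local homeomorphisms $h_i$ of $E_i$ fixing $0$. It is a *best-response equivalence* from $f$ to $\tilde f$ if
$$h_i\circ b_i=\tilde b_i\circ h_{-i}\quad\text{for every }i.\tag{2}$$
It is an *ordinal equivalence* if, for every $i$ and all small $x,x'\in E_i$ and $y\in E_{-i}$,
$$f_i(x,y)\le f_i(x',y)\iff\tilde f_i(h_i(x),h_{-i}(y))\le\tilde f_i(h_i(x'),h_{-i}(y)).$$

An ordinal equivalence preserves local minimizers, so it is a best-response equivalence. If a best-response equivalence is a diffeomorphism, then differentiating (2) gives
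$$\tilde B=TBT^{-1},\qquad T=\operatorname{diag}(Dh_i(0)).\tag{3}$$

**Example 1 (Adjoining Rooms).** Let $n$ occupants choose temperatures $u_i\in\mathbb R$ at costs
$$f_i=\tfrac12u_i^2-\theta u_i\sum_{j\ne i}u_j,$$
so that $b_i=\theta\sum_{j\ne i}u_j$. The case $n=2$, $\theta=1$ is the Betty–Sue game of [1]. For $n=2$, the maps $h_i(u_i)=u_i^3$ form a best-response equivalence from coupling $\theta$ to coupling $\theta^3$. Thus (3) can fail.

Even non-degeneracy can be lost. The maps $x\mapsto2x$ and $x\mapsto x+x^3$ are topologically conjugate, so the best-response pairs $(2u_2,u_1)$ and $(u_2+u_2^3,u_1)$ are equivalent. Only the first equilibrium is non-degenerate. ∎

## III. Characterization of Rigid Equilibria

Our results rest on one analytic fact.

**Definition 2.** A smooth map $F:X_1\times\dots\times X_k\to Z$ between Euclidean spaces is *redundant* at $x$ if $\sum_{c\ne a}\operatorname{im}D_cF(x)=Z$ for every $a$.

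That is, $F$ remains a submersion when any one input is frozen.

**Lemma 1 (Regularity).** *Let $F$ be redundant at $x$. Let $g=g_1\times\dots\times g_k$, where $g_a$ is a local homeomorphism of $X_a$ at $x_a$, and let $h$ be a local homeomorphism of $Z$ at $F(x)$. Suppose that $h\circ F=\tilde F\circ g$ near $x$ for some smooth $\tilde F$. Then $h$ is smooth near $F(x)$. If in addition $g_a$ is smooth, then $\ker Dg_a(x_a)\subset\ker D_aF(x)$.*

### A. Rankings

Call player $i$ *responsive* if $Db_i(0):E_{-i}\to E_i$ is onto.

**Theorem 1.** *Let $h$ be an ordinal equivalence from $f$ to $\tilde f$. If player $i$ is responsive in $f$, then $h_i$ is a local diffeomorphism. If all players are responsive in $f$, there are $c_i>0$ such that*
$$T^\top d\tilde\omega(0)\,T=\operatorname{diag}(c_iI_{m_i})\,d\omega(0).\tag{4}$$

*Proof.* Write $x=u_i$, $y=u_{-i}$, $\tilde y=h_{-i}(y)$ and $d=m_i$. Work on neighborhoods where $f_i$ and $\tilde f_i$ are uniformly strongly convex in $x$. Responsiveness says that the mixed Hessian of $f_i$ at $0$ has rank $d$. After shrinking, $y\mapsto D_xf_i(0,y)$ is therefore a submersion, and $x\mapsto D_yf_i(x,y)$ is injective for each $y$.

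*Smoothness.* We locate a strategy by $d$ indifference conditions.

Given a small $v\ne0$, there is a small $y$ with $\tilde b_i(\tilde y)=h_i(b_i(y))=v$, and convexity gives $D_x\tilde f_i(0,\tilde y)v<0$. Hence the covectors $D_x\tilde f_i(0,\tilde y)$ span $E_i^*$ as $y$ ranges over any neighborhood of $0$. Choose small $y_1,\dots,y_d$ for which they form a basis. By the submersion property, a small perturbation of the $y_a$ makes the covectors $D_xf_i(0,y_a)$ a basis too.

In particular $b_i(y_a)\ne0$. Since $y_a$ is small, $f_i(\cdot,y_a)$ exceeds $f_i(0,y_a)$ on a fixed small sphere. The ray from $0$ through $b_i(y_a)$ thus contains a point $x_a\ne0$ with $f_i(x_a,y_a)=f_i(0,y_a)$.

For $(x_a',y_a')$ near $(x_a,y_a)$, the equations
$$f_i(z,y_a')=f_i(x_a',y_a'),\qquad a=1,\dots,d,$$
have a unique solution $z=F(x_1',y_1',\dots,x_d',y_d')$ near $0$, and $F$ is smooth. The corresponding equations for $\tilde f_i$ define a smooth $\tilde F$. Since $h$ preserves indifference, $h_i\circ F=\tilde F\circ g$, where $g$ applies $h_i$ to each $x_a'$ and $h_{-i}$ to each $y_a'$.

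The $a$th equation has nonzero derivative in $x_a'$, because $x_a$ is not the minimizer. It has nonzero derivative in $y_a'$, because $D_yf_i(x_a,y_a)\ne D_yf_i(0,y_a)$. The derivatives of $F$ in these two inputs therefore have the same image, namely the line through the $a$th vector of the basis dual to $(D_xf_i(0,y_c))_c$. So $F$ is redundant, and Lemma 1 shows that $h_i$ is smooth near $0$.

*Invertibility.* Suppose $Dh_i(0)v=0$ for a small $v\ne0$. Since $h_i$ is open, Sard's theorem gives points $x\ne0$ arbitrarily close to $v$ at which $Dh_i$ is invertible. Let $s$ be a smooth right inverse of $b_i$ with $s(0)=0$. The difference $f_i(0,y)-f_i(x,y)$ changes sign along $y=s(tx)$, $0\le t\le1$. Choose $y$ where it vanishes.

Ordinal equivalence gives $\tilde f_i(h_i(\cdot),\tilde y)=\psi\circ f_i(\cdot,y)$ for some real function $\psi$. Both $\tilde f_i(h_i(\cdot),\tilde y)$ and $f_i(\cdot,y)$ are smooth with nonzero derivative at $x$. Hence $\psi$ is smooth with nonzero derivative near $f_i(x,y)=f_i(0,y)$. Differentiating at $0$ along $v$ gives $D_xf_i(0,y)v=0$. Strong convexity now yields
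$$0=f_i(x,y)-f_i(0,y)\ge D_xf_i(0,y)(x-v)+c|x|^2$$
with $c>0$ fixed. This is impossible as $x\to v$.

*Formula (4).* The functions $f_i(\cdot,0)$ and $\tilde f_i(h_i(\cdot),0)$ have non-degenerate minima at $0$ and induce the same order. Let $Q$ and $\tilde Q$ be their Hessian forms. By scaling, $Q(v)<Q(w)$ implies $\tilde Q(v)\le\tilde Q(w)$. By continuity, $\tilde Q$ is constant on the level sets of $Q$, so $\tilde Q=c_iQ$ with $c_i>0$. Combining this with (1) and (3) gives (4). ∎

When all players are responsive, non-degeneracy is thus a property of the rankings alone. The weights in (4) cannot be removed, since rescaling a cost changes no ranking.

### B. Best responses

**Definition 3.** An equilibrium is *rigid* if every best-response equivalence from it to an equilibrium of any smooth game is a local diffeomorphism.

A *walk* of length $\ell$ from $i$ is a sequence of players $p=(i_0,\dots,i_\ell)$ with $i_0=i$ and $i_{t+1}\ne i_t$. Put
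$$B_p=B_{i_0i_1}\cdots B_{i_{\ell-1}i_\ell}.$$
For $\xi\in E_i^*$, let $\nu_\ell(\xi)$ be the number of such walks with $\xi B_p\ne0$.

**Theorem 2.** *For an interaction matrix $B$, the following are equivalent.*

1. *Every equilibrium with interaction matrix $B$ is rigid.*
2. *The quadratic model with interaction matrix $B$ is rigid.*
3. *Both of the following hold:*
   - **(R1)** *for each $j$ and each nonzero $v\in E_j$, there is $i$ with $B_{ij}v\ne0$;*
   - **(R2)** *for each $i$ and each nonzero $\xi\in E_i^*$, there is $\ell$ with $\nu_\ell(\xi)\ge2$.*

Condition (R1) says that every deviation draws a reaction. Condition (R2) says that every linear feature of a strategy is influenced along two different chains of reactions of equal length.

All players are responsive exactly when $\nu_1(\xi)\ge1$ for every nonzero $\xi$, so (R2) implies responsiveness. Under responsiveness, every walk with $\xi B_p\ne0$ extends to a longer such walk, and $\nu_\ell(\xi)$ is nondecreasing in $\ell$. We first show that (R2) can then fail only through a closed chain of reactions that receives no other input.

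**Lemma 2.** *Suppose all players are responsive and (R2) fails. Then there are a walk $(i_0,\dots,i_\tau)$ with $i_\tau=i_0$ and $2\le\tau\le m$, a field $\mathbb K\in\{\mathbb R,\mathbb C\}$, a nonzero $\lambda\in\mathbb K$, and real-linear maps $\zeta_t:E_{i_t}\to\mathbb K$ with $\zeta_\tau=\lambda\zeta_0$, such that for $0\le t<\tau$,*
$$\zeta_tB_{i_ti_{t+1}}=\zeta_{t+1},\qquad\zeta_tB_{i_tj}=0\quad(j\ne i_{t+1}).\tag{5}$$
*For each $i$, the maps $\zeta_t$ with $t<\tau$ and $i_t=i$ are jointly surjective.*

*Proof.* For an infinite walk $\alpha=(i_0,i_1,\dots)$, let $W_\alpha\subset E_{i_0}^*$ consist of those $\xi$ with $\xi B_p=0$ for every finite walk $p$ from $i_0$ that is not an initial segment of $\alpha$. By responsiveness, a nonzero $\xi\in W_\alpha$ has $\xi B_p\ne0$ for every initial segment $p$. Since (R2) fails, some $W_\alpha$ is nonzero.

The spaces $W_\alpha$ in a given $E_i^*$ are linearly independent. Indeed, applying $B_p$ to a finite relation among them, with $p$ a long initial segment of one $\alpha$, isolates that term. Hence at most $m$ of the spaces $W_\alpha$ are nonzero.

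The map $\xi\mapsto\xi B_{i_0i_1}$ injects $W_\alpha$ into the space of the shifted walk $(i_1,i_2,\dots)$. So $W_\alpha\ne0$ for some periodic $\alpha$, of least period $\tau\le m$. Composing $\tau$ of these injections gives an automorphism of $W_\alpha$. Let $\lambda$ be an eigenvalue and $\zeta_0$ an eigenvector, taken real if $\lambda$ is real and complex otherwise. Define the remaining $\zeta_t$ by (5).

If $\lambda$ is not real, the real and imaginary parts of each $\zeta_t$ are independent. Joint surjectivity follows because the $\tau$ shifts of $\alpha$ are distinct. ∎

*Proof of Theorem 2.* Clearly 1 implies 2.

*3 implies 1.* The sets $\{\xi:\nu_\ell(\xi)\ge2\}$ are open and increase with $\ell$. By compactness of the unit spheres, one $\ell$ works for all players and all nonzero $\xi$.

Let $F_i^0$ be the identity of $E_i$, and define
$$F_i^{t+1}=b_i\big((F_j^t)_{j\ne i}\big),$$
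giving each $F_j^t$ its own separate inputs. Then $F_i^\ell$ has one input in $E_{i_\ell}$ for each walk $p=(i,i_1,\dots,i_\ell)$, and its derivative at $0$ in that input is $B_p$. It is redundant, because a nonzero covector annihilating the images of all but one $B_p$ would have $\nu_\ell\le1$.

By (2), $h_i\circ F_i^\ell=\tilde F_i^\ell\circ g$ with $g_p=h_{i_\ell}$. Lemma 1 shows that every $h_i$ is smooth.

Given a nonzero $v\in E_j$, repeated use of (R1) produces a walk $p$ of length $\ell$ ending at $j$ with $B_pv\ne0$. The last assertion of Lemma 1 gives $Dh_j(0)v\ne0$.

*2 implies 3.* Suppose 3 fails, and let $b_i=\sum_jB_{ij}u_j$. It suffices to find a relabeling $h$, not a local diffeomorphism, for which every $\tilde b_i=h_i\circ b_i\circ h_{-i}^{-1}$ is polynomial. In each case below, $h$ fixes all coordinates not mentioned.

If (R1) fails at $v\in E_j$, take $v$ as the first basis vector and let $h_j$ cube the first coordinate. No other player's best response depends on that coordinate, and $\tilde b_j=h_j\circ b_j$ is polynomial.

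If player $i$ is not responsive, choose a linear coordinate on $E_i$ that vanishes on the image of $b_i$, and let $h_i$ take its cube root. Then $\tilde b_i=b_i$. The other $\tilde b_j$ are polynomial because $h_i^{-1}$ is.

Otherwise Lemma 2 applies. Use $\zeta_0,\dots,\zeta_{\tau-1}$ as some of the linear coordinates on the spaces $E_i$, and let $h$ apply $\kappa(\zeta)=|\zeta|^{-2/3}\zeta$ to each, with $\kappa(0)=0$. The map $\kappa$ is multiplicative and is not differentiable at $0$. Its inverse $|\zeta|^2\zeta$ is a real polynomial. By (5), the $\zeta_t$ coordinate of $\tilde b_{i_t}$ equals $\zeta_{t+1}$ for $t<\tau-1$, and equals $\kappa(\lambda)\zeta_0$ for $t=\tau-1$. Every other coordinate of a best response is a linear function composed with $h^{-1}$, hence polynomial. ∎

**Proposition 1.** *Matrices satisfying (R1) and (R2) exist if and only if $n\ge3$ and $2m_i\le m$ for all $i$. In that case both conditions hold outside a proper algebraic set of interaction matrices.*

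*Proof.* Condition (R1) requires $m_i\le m-m_i$. With two players there is only one walk of each length from $i$, so (R2) fails.

Conversely, under the stated inequalities, (R1) and responsiveness are full-rank conditions that hold outside a proper algebraic set. It remains to exclude (5) for each of finitely many closed walks. We count complex dimensions.

The lines $\mathbb C\zeta_t$, $t<\tau$, depend on $\sum_t(m_{i_t}-1)$ parameters. Those belonging to the same player are independent. For fixed lines, the requirements $\zeta_tB_{i_ti_{t+1}}\in\mathbb C\zeta_{t+1}$ and $\zeta_tB_{i_tj}=0$ for $j\ne i_{t+1}$ therefore impose $\sum_t(m-m_{i_t}-1)$ independent linear conditions on $B$. So the exceptional complex matrices lie in a variety of codimension at least
$$\sum_{t<\tau}(m-2m_{i_t})\ge2(m-m_{i_0}-m_{i_1})>0.$$
Its real points form a proper real algebraic set. ∎

**Example 1 (Adjoining Rooms: Rigidity).** For $n\ge3$ and $\theta\ne0$, conditions (R1) and (R2) hold with $\ell=1$. By (3), the number $\operatorname{tr}B^3=n(n-1)(n-2)\theta^3$ is invariant. A third room thus makes the coupling identifiable from best responses, however the thermometers are calibrated.

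Longer walks can be needed. Let player 1 control two rooms, $u_1=(v,w)$, and take
$$b_1=(u_2,u_3),\qquad b_2=w+\varepsilon v,\qquad b_3=v/2.$$
None of these maps is redundant. By Theorem 2, the equilibrium is nevertheless rigid exactly when $\varepsilon\ne0$. ∎

## IV. Structural Stability

In this section costs are $C^r$, with $2\le r\le\infty$, and games carry the compact-open $C^r$ topology. A non-degenerate equilibrium of $f$ continues to a unique nearby equilibrium of every nearby game [1, Thm. 3].

**Definition 4.** A non-degenerate equilibrium is *best-response stable* if it is best-response equivalent to its continuation in every sufficiently close game. *Ordinal stability* is defined in the same way using ordinal equivalence.

These notions concern perturbations of the game, not convergence of learning dynamics. To treat all dimensions, we use the fact that the smallest player is generically rigid even when the whole game is not. Define
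$$\phi(x)=b_1(b_2(x,0),0)$$
and, for $n\ge3$,
$$J(x,x')=b_1(b_2(x,0),b_3(x',0),0).$$
Here $x,x'\in E_1$, and $0$ fills any remaining arguments. Every best-response equivalence satisfies
$$h_1\circ\phi=\tilde\phi\circ h_1,\qquad h_1\circ J=\tilde J\circ(h_1\times h_1).\tag{6}$$

**Lemma 3.** *Let $n\ge3$, and suppose that $B_{12}B_{21}$ and $B_{13}B_{31}$ are invertible. If $h$ is a best-response equivalence from $f$ to $\tilde f$, both smooth, then $h_1$ is a local diffeomorphism.*

*Proof.* These two products are the partial derivatives of $J$ at $0$, so $J$ is redundant. Apply both assertions of Lemma 1 to (6). ∎

Since $m_1$ is smallest, each product is invertible for an open dense set of matrices $B$.

**Theorem 3 (Structural Stability).** *No non-degenerate equilibrium is ordinally stable. A non-degenerate equilibrium is best-response stable if and only if $n=2$ and $B_{12}B_{21}$ has no eigenvalue of modulus $0$ or $1$.*

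*Proof.* Fix a neighborhood of $f$. For every $\tilde B$ close enough to $B$, it contains a game that is smooth near $0$ and has a non-degenerate equilibrium there with interaction matrix $\tilde B$. To obtain one, mollify near $0$ and adjust the two-jets by small cut-off quadratic polynomials.

Choose two such games in which $\tilde B_{12}\tilde B_{21}$ is invertible, with different traces. If $n\ge3$, also make $\tilde B_{13}\tilde B_{31}$ invertible in both. An ordinal equivalence between them would have $h_1$ a diffeomorphism, by Theorem 1. For $n\ge3$, Lemma 3 gives the same conclusion for a best-response equivalence. In either case (6) would force the traces to agree. The two games therefore cannot both be equivalent to $f$.

It remains to treat best responses when $n=2$. Now $\phi=b_1\circ b_2$ is $C^1$, with derivative $P=B_{12}B_{21}$.

Suppose $P$ is invertible. Put $\pi=\phi^{-1}\circ b_1$, and let $\Pi:E_2\to\mathbb R^{m_2-m_1}$ be linear with kernel $\operatorname{im}B_{21}$. Since $\pi\circ b_2$ is the identity, the map
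$$y\mapsto\big(\pi(y),\ \Pi(y-b_2(\pi(y)))\big)$$
is a $C^1$ chart on $E_2$. In this chart $b_2(x)=(x,0)$ and $b_1(x,s)=\phi(x)$. Two such games are thus equivalent exactly when their maps $\phi$ are topologically conjugate: given a conjugacy $h_1$, take $h_2=h_1\times\mathrm{id}$.

We use three standard facts [13, Ch. 2]:

- A $C^1$ local diffeomorphism is topologically conjugate to its derivative near a hyperbolic fixed point (Hartman–Grobman).
- A hyperbolic linear automorphism is locally conjugate to all nearby linear maps.
- Conjugacy preserves the dimension of the stable manifold.

The first two prove stability when $P$ is invertible and hyperbolic.

If $P$ is invertible with an eigenvalue of modulus $1$, replace $B_{12}$ by $(1\pm\varepsilon)B_{12}$. For small $\varepsilon>0$, the two resulting maps $\phi$ are hyperbolic with stable manifolds of different dimensions.

Finally, suppose $P$ is singular. By the Cauchy–Binet formula, $\det(B_{12}B_{21})$ is affine in each single entry of $B$. It is therefore a nonconstant harmonic function, and takes both signs near each of its zeros. So there are nearby games in which $\phi$ preserves orientation and others in which it reverses orientation. These are not equivalent. ∎

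## V. Normal Forms

Theorem 3 shows that equilibria with three or more players carry continuous invariants. One might still hope that finitely many numbers describe a generic equilibrium, as they would if it were equivalent to its quadratic model. We show that no polynomial model suffices.

Let $\mathcal G$ be the space of smooth games on $E$ with an equilibrium at $0$, in the compact-open $C^\infty$ topology. It is an open subset of a Fréchet space, hence a Baire space.

**Theorem 4.** *If $n=2$, the games in an open dense subset of $\mathcal G$ are best-response equivalent at $0$ to their quadratic models. If $n\ge3$, the games that are best-response equivalent at $0$ to an equilibrium of some game with polynomial costs form a meager subset of $\mathcal G$.*

*Proof.* For $n=2$, the proof of Theorem 3 gives the equivalence whenever $B_{12}B_{21}$ is invertible and hyperbolic. This condition is open and dense.

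Let $n\ge3$ and $d=m_1$, and let $\mathcal G_0$ be the open dense set where Lemma 3 applies. Let $\mathcal J_k$ be the space of $k$-jets of maps $(E_1\times E_1,0)\to(E_1,0)$. It has dimension $d\binom{2d+k}{k}-d$.

The continuous map $\mathcal G_0\to\mathcal J_k$ sending $f$ to the $k$-jet of $J$ is open. Indeed, $(x,x')\mapsto(b_2(x,0),b_3(x',0),0)$ is an immersion, so some smooth $\pi:E_{-1}\to E_1\times E_1$ is a left inverse of it near $0$. For a polynomial map $Q$ of degree at most $k$ with $Q(0)=0$, replacing $f_1$ by
$$f_1\big(u_1-Q(\pi(u_{-1})),\,u_{-1}\big)$$
replaces $J$ by $J+Q$.

The games in $\mathcal G$ with polynomial costs of degree at most $D$ form a manifold of finite dimension $N_D$. Suppose $f\in\mathcal G_0$ is equivalent to one of them. By Lemma 3 and (6),
$$J=h_1^{-1}\circ\tilde J\circ(h_1\times h_1)$$
with $h_1$ a diffeomorphism. The $k$-jet of $J$ is then a smooth function of the polynomial game and the $k$-jet of $h_1$. These range over a manifold of dimension $N_D+d\binom{d+k}{k}-d$, which is less than $\dim\mathcal J_k$ for large $k$.

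The image of this manifold is a countable union of compact null sets, hence meager. Its preimage under a continuous open map is meager as well. Taking the union over $D$ finishes the proof. ∎

**Example 1 (Adjoining Rooms: No Quadratic Normal Form).** Take $n=3$ and $\theta\ne0$, and perturb the first best response to
$$b_1=\theta(u_2+u_3)+\varepsilon u_2^2u_3.$$
By Theorem 2, an equivalence to a quadratic game would be a diffeomorphism. It would make $h_1\circ b_1$ the sum of a function of $u_2$ and a function of $u_3$. This forces
$$\partial_2\partial_3\log(\partial_2b_1/\partial_3b_1)=0,$$
the classical condition for a planar web to be flat. At the origin the left side equals $2\varepsilon/\theta$. Thus for $\varepsilon\ne0$, no relabeling makes the game quadratic on any neighborhood of its equilibrium. ∎

## VI. Discussion

The conditions of [1] are invariant under smooth changes of coordinates. Under explicit rank conditions, we have shown that the smooth coordinates are themselves determined by behavior. Any smooth model that reproduces the players' rankings near an equilibrium, up to continuous relabeling, recovers $d\omega$ up to weights and linear changes of each player's coordinates. Under (R1) and (R2), reproducing best responses already recovers $B$ up to block-diagonal similarity, and with it non-degeneracy.

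The same rigidity limits robustness. With three or more players, a non-degenerate equilibrium survives small modeling errors, but the pattern of best responses around it does not.

Two questions remain open. Theorem 2 characterizes the rigidity forced by $d\omega$, and does not decide when higher-order terms restore rigidity if (R1) or (R2) fails. Also, our proofs use integration and compactness, so they do not cover the infinite-dimensional strategy spaces of [1].

## Appendix: Proof of the Regularity Lemma

A *box* is a product of nonempty open subsets of the spaces $X_a$. Fix a box $U$ around the base point on which $h\circ F=\tilde F\circ g$, the map $g$ is a homeomorphism onto an open set, and $F$ is everywhere redundant.

Redundancy says that each map $(x_a,F)$ is a submersion. Hence $w\mapsto F(x_a,w)$ is open on $U_{-a}$, and each fiber of $F$ projects submersively to $X_a$. In particular:

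**(D)** If $V\subset U$ is a box and each $R_a$ is open and dense in $V_a$, then $\prod_aR_a$ meets each fiber of $F|_V$ in a dense subset.

Let $\eta$ be a component of $h$, and let $G$ be the corresponding component of $\tilde F$, so that $\eta\circ F=G\circ g$. Steps 1–5 show that $\eta$ is smooth.

*Step 1: Eliminating $g$.* For $x_a\in U_a$ and a nonempty open $O\subset U_{-a}$, put
$$r_a(x_a,O)=\dim\operatorname{span}\{(D_aG)(g(x_a,w)):w\in O\}.$$
This is lower semicontinuous in $x_a$ and nondecreasing in $O$. Call points $w_{as}\in O$ *probes* at $x_a$ if their covectors form a basis of this span.

Let $V\subset U$ be a box and $x^0\in V$. Suppose each $r_a(\cdot,V_{-a})$ is constant near $x_a^0$, and choose probes $w_{as}\in V_{-a}$ at $x_a^0$. Define
$$\gamma_a(x_a)=\big(\eta(F(x_a,w_{as}))\big)_s,\qquad\gamma(x)=(\gamma_a(x_a))_a.$$
We claim that there is a smooth $\Phi$ with
$$\eta\circ F=\Phi\circ\gamma\quad\text{near }x^0.\tag{7}$$

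The functions $y_a\mapsto G(y_a,g_{-a}(w_{as}))$ have independent differentials near $g_a(x_a^0)$. Complete them to coordinates on $X_a$. Because the rank is constant and $g$ is open, $D_aG$ lies in the span of these differentials throughout a neighborhood of $g(x^0)$. So $G$ is independent of the added coordinates, for every $a$. Composing with $g$ gives (7).

*Step 2: A closed system on a ball.* For a box $V$, let $\rho_a(V)=\max_{V_a}r_a(\cdot,V_{-a})$. Inside any prescribed box in $U$, choose a box $V$ that minimizes $\sum_a\rho_a(V)$. No $\rho_a$ can increase on passing to a smaller box, so each $\rho_a$ takes the same value on all boxes in $V$. It follows that, for every box $W\subset V$, the set
$$R_a(W)=\{x_a\in V_a:r_a(x_a,W_{-a})=\rho_a(V)\}$$
is open and dense in $V_a$. At points of $\prod_aR_a(W)$, Step 1 applies with probes in $W_{-a}$.

Fix $\bar x\in V$, and put $\bar z=F(\bar x)$ and $A_a=D_aF(\bar x)$. Choose linear coordinates on $Z$ in which $\sum_aA_aA_a^\top=I$. By redundancy, $I-A_aA_a^\top$ is positive definite, so $\|A_aA_a^\top\|<1$.

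Let $\sigma$ be a smooth local right inverse of $F$ with $\sigma(\bar z)=\bar x$ and $D\sigma_a(\bar z)=A_a^\top$. The map $z\mapsto F(\sigma_a(z),\bar x_{-a})$ fixes $\bar z$ and has derivative $A_aA_a^\top$ there. All these maps therefore send a small closed ball $K$ centered at $\bar z$ into its interior. We may assume $\sigma(K)\subset V$. Choose a box $W\ni\bar x$, with compact closure in $V$, such that
$$F(\sigma_a(z),w)\in\operatorname{int}K\quad\text{for all }a,\ z\in K,\ w\in\overline W_{-a}.$$

Let $z^0\in K$. By (D), there is $x^0\in F^{-1}(z^0)\cap\prod_aR_a(W)$ so close to $\sigma(z^0)$ that $F(x_a^0,w)\in\operatorname{int}K$ for all $a$ and $w\in W_{-a}$. Choose local coordinates $x=x(z,t)$ with $F(x(z,t))=z$ and $x(z^0,0)=x^0$. Then (7) becomes
$$\eta(z)=\Phi\big(\gamma(x(z,t))\big)\quad\text{near }(z^0,0),\tag{8}$$
and the right side involves only values of $\eta$ in $\operatorname{int}K$.

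Each map $t\mapsto x_a(z,t)$ is a submersion. For any one $a$, we may therefore replace $(z,t)$ by smooth local coordinates $(z,x_a,t')$.

*Step 3: $\eta$ is Lipschitz on $K$.* Let
$$\mu(\delta)=\sup\{|\eta(z)-\eta(z')|:z,z'\in K,\ |z-z'|\le\delta\},$$
which is finite. Since $K$ is convex, $\mu(L\delta)\le L\mu(\delta)$ for positive integers $L$. The arguments of $\eta$ occurring in $\gamma$ are smooth in $(z,t)$. Near $(z^0,0)$ we thus have
$$|\gamma(x(z,t))-\gamma(x(z',t))|\le C_0\,\mu(|z-z'|)$$
for some $C_0>0$.

Write $\Phi=\Lambda+\Psi$, where $\Lambda$ is the linear map $D\Phi(\gamma(x^0))$. Since $\gamma$ is continuous, we can shrink the neighborhood of $(z^0,0)$ until $\gamma(x(z,t))$ stays in a ball on which $\Psi$ has Lipschitz constant at most $1/(2C_0)$.

Average (8) against a smooth probability density $\chi(t)$ supported close to $0$. The average of $\gamma_a(x_a(z,t))$ is smooth in $z$, because in the coordinates $(z,x_a,t')$ all dependence on $z$ lies in a smooth, compactly supported kernel. So the average of the $\Lambda$ term is smooth, and
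$$|\eta(z)-\eta(z')|\le C|z-z'|+\tfrac12\mu(|z-z'|)$$
for $z,z'$ near $z^0$.

Cover $K$ by finitely many such neighborhoods. For $\delta$ below a Lebesgue number of the cover, $\mu(\delta)\le C'\delta+\frac12\mu(\delta)$. Hence $\mu(\delta)\le2C'\delta$.

*Step 4: $\eta$ is smooth on $\operatorname{int}K$.* Suppose $\eta$ is locally $C^{j,1}$ there. Step 3 gives this for $j=0$. For $z^0\in\operatorname{int}K$, the maps $\gamma_a$ in (8) are then $C^{j,1}$, and
$$D\eta(z)=\sum_aD_a\Phi\big(\gamma(x(z,t))\big)\,D\gamma_a(x_a(z,t))\,D_zx_a(z,t)$$
for almost every $(z,t)$. When $j=0$, this uses Rademacher's theorem and the fact that submersions pull null sets back to null sets.

Average against $\chi$, using the coordinates $(z,x_a,t')$ in the $a$th term. The factor $D\gamma_a(x_a)$ is bounded and no longer depends on $z$. All other factors are $C^{j,1}$, and the integrand has compact support in $(x_a,t')$. Thus $D\eta$ agrees almost everywhere near $z^0$ with a $C^{j,1}$ function, and $\eta$ is locally $C^{j+1,1}$. By induction, $\eta$ is smooth on $\operatorname{int}K$.

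*Step 5: $\eta$ is smooth everywhere.* The box prescribed in Step 2 was arbitrary, so $\eta$ is smooth on an open dense subset $S$ of $F(U)$. Let $R_a$ be the open dense subset of $U_a$ on which $r_a(\cdot,U_{-a})$ is locally constant. Given any $z\in F(U)$, use (D) to choose $x^0\in F^{-1}(z)\cap\prod_aR_a$.

Small perturbations of probes are again probes, and $w\mapsto F(x_a^0,w)$ is open. We can therefore choose the probes at $x^0$ so that every $F(x_a^0,w_{as})$ lies in $S$. Then $\gamma$ is smooth near $x^0$, and by (7) so is $\eta\circ F$. Since $F$ is a submersion, $\eta$ is smooth near $z$. This proves that $h$ is smooth.

*Step 6: Kernels.* Let $x$ be the base point. Suppose $g_a$ is smooth and $Dg_a(x_a)v=0$. Differentiating $h\circ F=\tilde F\circ g$ in the $a$th input gives
$$Dh(F(x_a,w))\,D_aF(x_a,w)v=0$$
for all $w$ near $x_{-a}$. If $D_aF(x)v\ne0$, then $Dh$ is singular at $F(x_a,w)$ for all such $w$. These points fill an open set, and by Sard's theorem its image under $h$ is null. This is impossible for a local homeomorphism. ∎
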